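# UNCERTAINTY BOUNDS FOR KERNEL-BASED REGRESSION: THE PRICE OF DEPENDENT SYMMETRIC PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how far independence can be relaxed in the Bayesian *sign-perturbed sums* (SPS) framework, where $n$ measurements are available and the prior is generated by $m$ independent symmetric innovations. We only require each innovation to be symmetric given the preceding ones. For a fixed confidence level and almost every design, the number of measurements needed for a bounded region is then $(1+o(1))\log_2 m$. For a typical Gaussian feature matrix with $\ln m\le n\le m^{1/10}$, the radius in the kernel norm can asymptotically match that of Gaussian regression if and only if $n/\ln^2m\to\infty$. In that case the optimal relative excess is of order $\ln m/\sqrt n$. The lower bounds hold for all procedures.

## 1. INTRODUCTION

Error bounds for kernel-based estimators require information about the size of the unknown function. Frequentist bounds assume that its norm is below a known constant, see e.g. [1], while Gaussian regression assumes a fully specified prior. Carè, Pillonetto and Campi [2] extended SPS [3] to obtain guarantees from much less. Their prior is the output of a known linear system driven by independent symmetric innovations, whose distributions and scales are unknown.

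Later work has considered other degrees of commitment to the prior [4], boundedness of SPS regions [5], and their size in ridge regression [6]. Independence, however, excludes priors whose local variability depends on their past values, such as discretized diffusions with state-dependent volatility. For measurement noise, the usual remedy is *conditional symmetry*, which is handled by self-normalized martingale inequalities [7]. For the prior there is an additional difficulty. When $m>n$, the norm of the innovations must itself be bounded from the data, and dependent innovations can be steered so that their effects on the measurements cancel.

In this paper we quantify this difficulty. For a fixed confidence level, the results compare as follows.

| Goal | Independence (sufficient) | Conditional symmetry (necessary and sufficient) |
|---|---|---|
| Bounded regions, for almost every design | $n\ge$ constant | $n\ge(1+o(1))\log_2m$ |
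| Radius of Gaussian regression up to $1+o(1)$, for Gaussian features with $\ln m\le n\le m^{1/10}$ | $n/\ln m\to\infty$ | $n/\ln^2m\to\infty$ |

The middle column follows from standard arguments, and the last one is our contribution. We also show that, for every design and kernel, bounding the norm by a constant times its usual moment estimate requires $n$ to be at least of order $\ln^2m$.

The closest technical result is that of Krahmer and Ward [8]: a restricted isometry with random column signs nearly preserves the norm of a fixed vector. We borrow their separation of large and small coordinates, but our vector depends on the earlier signs. Li [9] allows such dependence when each column is drawn afresh. Here the whole matrix is fixed, and the prior may exploit all its columns.

Our lower bounds use the gambler's doubling strategy and random walks with enlarged radial variance, a mechanism known to produce recurrence in any dimension [10]. The boundedness proof extends Odlyzko's counting argument [11] by a dimension count suggested by list decoding of generic codes [12]. As in [2], coverage must hold for the given design and every prior in the class. Averaging over a random design independent of the parameter, as in [13], is a different requirement, to which our lower bounds do not apply.

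Section 2 states the problem, and Section 3 shows that Bayesian SPS loses its coverage under dependence. A valid region is constructed in Section 4. Section 5 gives the lower bounds on size, and Section 6 the threshold for boundedness. Section 7 concludes.

## 2. PROBLEM STATEMENT

The model is that of [2], with the prior mean set to zero:
$$y=\Phi\theta^0+v,\qquad \theta^0=\Sigma^{1/2}\omega .$$
Here $\Phi\in\mathbb R^{n\times m}$ and the invertible factor $\Sigma^{1/2}$ of the kernel matrix are known. We call $\Psi=\Phi\Sigma^{1/2}$ the *feature matrix* and denote its columns by $\psi_j$. With
$$N=n+m,\qquad H=(\Psi\ \ I_n),\qquad \xi=(\omega_1,\dots,\omega_m,v_1,\dots,v_n),$$
the model reads $y=H\xi$.

Let $\mathscr C$ be the class of laws under which every $\xi_t$ is symmetric about zero conditionally on $\xi_1,\dots,\xi_{t-1}$. No moments are assumed. The class $\mathscr I$ considered in [2] consists of the members of $\mathscr C$ with independent components.

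Fix $\alpha\in(0,1)$ and put $\delta=1-\alpha$. A procedure $\Theta(\cdot)$, possibly randomized, is *valid* if
$$\mathbb P(\theta^0\in\Theta(y))\ge\alpha\quad\text{for every law in }\mathscr C .$$
Size is measured in the kernel norm $\|\theta\|_\Sigma=\|\Sigma^{-1/2}\theta\|$. We write $\operatorname{rad}\Theta$ for the infimum of the radii of the balls, with arbitrary center, that contain $\Theta$. Coverage events and radii are assumed measurable. We ask how small a valid procedure can be.

Every law in $\mathscr C$ can be generated as $\xi_t=s_ta_t$. Here the $s_t$ are independent fair signs, and $a_t\ge0$ is a function of $s_1,\dots,s_{t-1}$ and of auxiliary randomness independent of all the signs. Indeed, one can draw $|\xi_t|$ from its conditional law using a fresh uniform variable. A law that needs no auxiliary randomness will be called a *tree*. By conditioning, it suffices to check validity on trees.

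## 3. BAYESIAN SPS UNDER DEPENDENCE

A dependent prior can repeat an unlikely attempt until it succeeds.

**Lemma 1** *Let $\zeta^1,\dots,\zeta^T\in\mathbb R^m$ have at most $k$ nonzero entries each, with the support of $\zeta^i$ entirely preceding that of $\zeta^{i+1}$. For every $\gamma>0$ there is a conditionally symmetric $\omega$ such that, with probability at least $1-(1-2^{-k})^T$, a positive multiple of $\omega$ lies within distance $\gamma$ of some $\zeta^i$.*

**Proof.** In trial $i$, attach fair signs to the magnitudes $R^i|\zeta^i_j|$ on the support of $\zeta^i$. If they reproduce $R^i\zeta^i$, stop. All unused coordinates are zero. Each trial succeeds with probability at least $2^{-k}$, and success in trial $i$ gives $\|R^{-i}\omega-\zeta^i\|=O(1/R)$. Take $R$ large. □

Recall that Bayesian SPS, with regularization parameter $\eta>0$ and $\delta=q/r$, compares a reference sum $S_0(\theta)$ with $r-1$ sign-perturbed sums $S_i(\theta)$. It accepts $\theta$ only if $\|S_i(\theta)\|\ge\|S_0(\theta)\|$ for at least $q$ of them.

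**Proposition 1** *Fix $n$, $\eta$ and $k\le m$. For almost every $\Psi$, there is a law in $\mathscr C$ under which the coverage of Bayesian SPS is at most*
$$(1-2^{-k})^{\lfloor m/k\rfloor}+2^{1-k}/\delta .$$
*With $k=\lceil\frac12\log_2m\rceil$, this tends to zero as $m\to\infty$, uniformly in $n$.*

**Proof.** Take $v=0$. The definitions in [2] give $N\|S_0(\theta^0)\|^2=f(\omega)$, where
$$f(u)=\eta^4u^T(\Psi^T\Psi+\eta^2I)^{-1}u .$$
Likewise, $N\|S_i(\theta^0)\|^2$ is the value of $f$ at a sign-perturbed copy of $\omega$.

Form $\lfloor m/k\rfloor$ consecutive groups of $k$ coordinates. If $u\ne\pm u'$ are sign vectors supported on the same group, $f(u)-f(u')$ is a rational function of $\Psi$. It is nonzero when the only nonzero row of $\Psi$ is $u^T$. Hence, for almost every $\Psi$, the maximizer of $f$ among the sign vectors of each group is unique up to sign.

Apply Lemma 1 to these maximizers with $\gamma$ small. On success, $\|S_i(\theta^0)\|<\|S_0(\theta^0)\|$ unless the $i$-th perturbation is constant on the successful group, which has probability $2^{1-k}$. By Markov's inequality, at least $q$ perturbations are of this kind with probability at most $2^{1-k}r/q$. □

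## 4. A REGION FOR CONDITIONALLY SYMMETRIC PRIORS

Assume that the columns of $\Psi$ are nonzero. The following algorithm returns a sublevel set of a regularized least squares cost.

---
**Algorithm 1**

1. Normalize the columns of $H$ to unit vectors $h_1,\dots,h_N$. Set $G_{ij}=h_i^Th_j$ for $i\ne j$, and $G_{ii}=0$.
2. Let $k=\lceil6\ln(2N/\delta)\rceil$ and
$$F^2=\max_{|S|,|T|\le k}\ \sum_{i\in S,\,j\in T}G_{ij}^2 .$$
3. Define $E(\theta)=\|y-\Phi\theta\|^2+\sum_j\|\psi_j\|^2(\Sigma^{-1/2}\theta)_j^2$.
4. Return $\Theta(y)=\{\theta:(1-31F)E(\theta)\le\|y\|^2\}$.
---

When $31F<1$, the region is a bounded ellipsoid centered at the minimizer of $E$. Any upper bound on $F$, such as $k\max|G_{ij}|$, may be used in step 4.

**Theorem 1** *Under every law in $\mathscr C$, with probability at least $\alpha$,*
$$\big|\,\|y\|^2-E(\theta^0)\big|\le31F\,E(\theta^0). \tag{1}$$
*In particular, Algorithm 1 is valid.*

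**Proof.** Multiply each $\xi_t$ by the norm of the corresponding column of $H$, and call the result $z_t$. We may assume that $z_t=s_ta_t$ is a tree and that $F>0$. Then $E(\theta^0)=\|z\|^2$ and
$$\|y\|^2-\|z\|^2=2Q(z),\qquad Q(z)=\sum_{i<j}G_{ij}z_iz_j .$$

We use two facts. First, let $\mathscr P=\{p\in[0,1]^N:\sum_i p_i\le k\}$. Its extreme points are indicators of sets of size at most $k$, so
$$\sum_{i,j}p_ip'_jG_{ij}^2\le F^2\qquad(p,p'\in\mathscr P). \tag{2}$$
Second, if each $b_t$ is determined by $s_1,\dots,s_{t-1}$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb E\exp\Big(\tau\sum_ts_tb_t-\frac{\tau^2}2\sum_tb_t^2\Big)\le1\qquad(\tau\in\mathbb R). \tag{3}$$

*Step 1: trees with $\|z\|\le1$.* Write $z=u+w$, where $u$ keeps the entries with $a_t^2>1/k$. The split at time $t$ is determined by the earlier signs. Moreover, $u$ has at most $k$ nonzero entries, and $(kw_t^2)_t\in\mathscr P$. Put
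$$X_j=\sum_{i<j}G_{ij}u_i,\qquad Y_j=\sum_{i<j}G_{ij}w_i,\qquad V_j=\sum_{i<j}G_{ij}^2w_i^2 .$$

Let $\gamma=F^2/k^2$. As in [7], integrate (3) over $\tau\sim\mathcal N(0,1/\gamma)$ to obtain
$$\mathbb E\Big[(1+V_j/\gamma)^{-1/2}\exp\frac{Y_j^2}{2(V_j+\gamma)}\Big]\le1 .$$
By (2), $V_j/\gamma\le k$. Hence, outside an event of probability at most $N\sqrt{1+k}\,e^{-k}$, we have $Y_j^2\le2k(V_j+\gamma)$ for all $j$. Then (2) gives, simultaneously for all $p\in\mathscr P$,
$$\sum_jp_jY_j^2\le2F^2+2k^2\gamma=4F^2 .$$
Cauchy–Schwarz gives $X_j^2\le\sum_{i:u_i\ne0}G_{ij}^2$, so $\sum_jp_jX_j^2\le F^2$. Thus $Z_j=X_j+Y_j$ satisfies
$$\sum_jp_jZ_j^2\le9F^2\qquad(p\in\mathscr P). \tag{4}$$

Now $Q(z)=\sum_ju_jZ_j+\sum_jw_jZ_j$. By (4), the first sum is at most $3F$ in absolute value. For the second, use (3) with $b_j=|w_j|Z_j$ and $\tau=\pm k/(2F)$. Outside a further event of probability at most $2e^{-k}$,
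$$\Big|\sum_jw_jZ_j\Big|\le2F+\frac k{4F}\sum_jw_j^2Z_j^2\le\frac{17}4F .$$
Therefore $2|Q(z)|\le\frac{29}2F$, except with probability at most
$$(N\sqrt{1+k}+2)e^{-k}\le2Ne^{-k/2}.$$

*Step 2: unknown scale.* For $t\le N$ and $0\le i\le\lceil4\log_2N\rceil$, define a tree $z^{t,i}$ as follows. Its $j$-th entry is $z_j/(2^{i/2}a_t)$ if
$$j\ge t,\qquad a_t>0,\qquad \sum_{l=t}^ja_l^2\le2^ia_t^2,$$
and is zero otherwise. There are at most $3N^2$ such trees, all of norm at most one. The conclusion of Step 1 holds for all of them, except with probability at most $6N^3e^{-k/2}\le\delta$.

Consider such an outcome, with $z\neq0$. Let $t$ be the first index with $a_t\ge\|z\|/N^2$. Let $i$ be the least integer with $\sum_{l\ge t}a_l^2\le2^ia_t^2$. Then $i$ is in the range above, and $2^ia_t^2\le2\|z\|^2$.

The terms of $2Q(z)$ with both indices at least $t$ sum to $2^ia_t^2\cdot2Q(z^{t,i})$, which is at most $29F\|z\|^2$ in absolute value. Since every entry of $G$ is bounded by $F$, the other terms contribute at most
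$$2F\Big(\sum_{l<t}a_l\Big)\Big(\sum_la_l\Big)\le2F\,\frac{\|z\|}N\sqrt N\|z\|\le2F\|z\|^2 .$$
This proves (1). □

**Lemma 2** *If $\Psi$ has independent $\mathcal N(0,1)$ entries and $4k\le\sqrt n$, then $F\le4k/\sqrt n$ with probability at least $1-e^{-k^2/6}$.*

**Proof.** Let $h$ be uniform on the unit sphere, let $g\sim\mathcal N(0,I_n)$, and let $0\preceq A\preceq2I$. Jensen's inequality, applied to the length of $g$, gives
$$\mathbb E\,e^{nh^TAh/8}\le\mathbb E\,e^{g^TAg/8}\le e^{\operatorname{tr}A/4}.$$

Fix a set of at most $2k$ columns of $H$. Reveal them one at a time, starting with those of $I_n$. Track the sum of $G_{ij}^2$ over the revealed unordered pairs, and stop once it exceeds $8k^2/n\le\frac12$.

A new column $h$ adds $h^TAh$, where $A=\sum h_ih_i^T$ over the columns already revealed. Before stopping, their Gram matrix is within Frobenius distance one of the identity, so $A\preceq2I$. The traces of the successive matrices $A$ add up to at most $2k^2$. The threshold is therefore exceeded with probability at most $e^{-k^2+k^2/2}$.

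There are at most $N^{2k}\le e^{k^2/3}$ sets. If none exceeds the threshold, then $F^2\le16k^2/n$. □

### 4.1. Recovering an exact level

The regions of [2] have coverage exactly $\alpha$. This can be achieved on all of $\mathscr C$ by a randomized subset of our region, although the subset need not be star convex.

Let $U_N(\xi)$ be the indicator of the closed set of vectors $\xi$ for which Algorithm 1 covers $\theta^0$. Going backwards, let $\bar U_t$ be the average of $U_t(\xi_1,\dots,\xi_t)$ over the sign of $\xi_t$, and let $U_{t-1}=\inf_{\xi_t}\bar U_t$. These functions are upper semicontinuous and take finitely many values. Thus $U_0$ is the coverage under some tree, and $U_0\ge\alpha$.

Set $\pi_0=\alpha$ and $\pi_t=\pi_{t-1}U_t/\bar U_t$, with $0/0=0$. By induction, $0\le\pi_t\le U_t$, and $(\pi_t)$ is a martingale under every law in $\mathscr C$. Accept $\theta$ when $\pi_N(\Sigma^{-1/2}\theta,\,y-\Phi\theta)$ exceeds an independent uniform variable on $[0,1]$. The coverage is $\mathbb E\pi_N=\alpha$.

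## 5. LOWER BOUNDS ON THE SIZE

Our benchmark is the Gaussian model with independent
$$\omega\sim\mathcal N(0,\lambda^2I_m),\qquad v\sim\mathcal N(0,\eta^2\lambda^2I_n). \tag{5}$$
Then $y\sim\mathcal N(0,\lambda^2K)$, where $K=\Psi\Psi^T+\eta^2I$. The posterior covariance of $\omega$ has at least $m-n$ eigenvalues equal to $\lambda^2$, and none larger. For $n\le\sqrt m$, the smallest $\alpha$-credible ball therefore has radius $\lambda\sqrt m\,(1+O(m^{-1/2}))$. Replacing $\lambda$ in the leading term by its maximum likelihood estimate gives the *radius of Gaussian regression*,
$$R_G(y)=\big(m\,y^TK^{-1}y/n\big)^{1/2}.$$

The next theorem shows that a valid procedure must exceed this radius even when the data come from (5).

**Theorem 2** *Fix $\alpha$ and $\eta$, and assume that*

- *$m\to\infty$ and $\ln m\le n\le m^{1/10}$;*
- *$\Psi$ is drawn with independent $\mathcal N(0,1)$ entries and is then held fixed.*

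*Put $\varepsilon=\ln m/\sqrt n$. There are absolute constants $c,C>0$ such that the following hold on a set of matrices $\Psi$ whose probability tends to one.*

*(a) If $\varepsilon\le c$, Algorithm 1 satisfies $\operatorname{rad}\Theta(y)\le(1+C\varepsilon)R_G(y)$ for all $y$.*

*(b) For every valid procedure there is a scale $\lambda>0$ such that, under (5),*
$$\mathbb P\big(\operatorname{rad}\Theta(y)\ge e^{c(\varepsilon+\varepsilon^2)}R_G(y)\big)\ge\alpha-o(1).$$
*The $o(1)$ term does not depend on the procedure. If $\Theta(ty)=t\Theta(y)$ for all $t>0$, the bound holds for every $\lambda$.*

*(c) If $\varepsilon_0=\sqrt{\ln m/(\delta n)}\le c$, some procedure with coverage at least $\alpha$ on $\mathscr I$ satisfies $\operatorname{rad}\Theta(y)\le(1+C\varepsilon_0)R_G(y)$ for all $y$.*

Thus Algorithm 1 has the optimal order of excess when $\varepsilon\to0$. When $\ln m\ll n\ll\ln^2m$, the ratio to $R_G$ can be kept below $1+o(1)$ under independence, while it must diverge under conditional symmetry.

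**Proof of (a) and (c).** With probability tending to one,
$$\|K/m-I\|_F\le m^{-1/4},\qquad \min_j\|\psi_j\|^2\ge n-3\sqrt{n\ln m},\qquad \max|G_{ij}|\le\sqrt{6\ln N/n}. \tag{6}$$
The first bound follows from $\mathbb E\|\Psi\Psi^T/m-I\|_F^2=n(n+1)/m$. The others follow from the usual chi-square and spherical tail bounds, with a union bound.

Observe that $E(\theta)\ge\min_j\|\psi_j\|^2\|\theta\|_\Sigma^2$ and $\|y\|^2\le n\|K/m\|R_G(y)^2$. For large $m$ we have $k\le7\ln m$, so Lemma 2 gives $F\le28\varepsilon$. This proves (a).

Under a law in $\mathscr I$, condition on all the magnitudes. Then $\|y\|^2$ has mean $E(\theta^0)$ and variance at most $2\max G_{ij}^2\,E(\theta^0)^2$. By Chebyshev's inequality, $31F$ can be replaced in step 4 by $\sqrt{2/\delta}\max|G_{ij}|$. This proves (c). □

### 5.1. A least favorable prior

To prove (b), we construct a prior with unusually large norm relative to $y$, while the direction of $y$ has exactly the law it has under (5). Throughout, $m$ is large.

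Put $\ell=(\ln m)/20$ and $M=\lfloor\sqrt m\rfloor$. Split the first $M^2$ columns of $\Psi$ into $M$ consecutive blocks of size $M$.

**Lemma 3** *Under the assumptions of Theorem 2, with probability tending to one, every block has the following property. Let $\|u\|=1$ and $0\le a\le\ell$, and let $Q$ be a symmetric matrix with $\|Q-I-auu^T\|_F\le1/16$. Then there are weights on the block such that*
$$0\le w_j\le m^{-2/5},\qquad\sum_jw_j=1,\qquad\sum_jw_j\psi_j\psi_j^T=Q .$$

**Proof.** Let $A$ be symmetric with $\|A\|_F=1$, and let $d$ be the positive part of its largest eigenvalue. Every $Q$ in the statement satisfies
$$\operatorname{tr}(AQ)\le t_A:=\operatorname{tr}A+\ell d+1/16 .$$
We claim that, for $\psi\sim\mathcal N(0,I_n)$ and an absolute constant $c_1>0$,
$$\mathbb P(\psi^TA\psi\ge t_A)\ge c_1e^{-\ell}=c_1m^{-1/20}. \tag{7}$$

A sum $X=\sum d_i(g_i^2-1)$, with independent standard normal $g_i$, satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hölder's inequality then gives $\mathbb EX_+=\frac12\mathbb E|X|\ge\frac18(\mathbb EX^2)^{1/2}$. By the Paley–Zygmund inequality,
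$$\mathbb P\Big(X\ge\tfrac1{16}\big(\textstyle\sum d_i^2\big)^{1/2}\Big)\ge\tfrac1{256}.$$
If $d=0$, apply this to $\psi^TA\psi-\operatorname{tr}A$. Otherwise, apply it after removing one term $d(g_1^2-1)$, and require independently that $g_1^2\ge\ell+2$. The latter event has probability at least a constant times $e^{-\ell}$. Since $d+\sqrt{1-d^2}/16\ge1/16$, (7) follows.

The sets $\{\psi:\psi^TA\psi\ge t\}$ have Vapnik–Chervonenkis dimension at most $n^2+1$. By [14, Theorem 12.5], their empirical frequencies in a block are all within $x$ of their probabilities, except with probability at most $8(M+1)^{n^2+1}e^{-Mx^2/32}$. Take $x=c_1m^{-1/20}/2$ and recall that $n^2\le m^{1/5}$. With probability tending to one, every block contains, for every $A$, at least $m^{2/5}$ columns with $\psi_j^TA\psi_j\ge t_A$.

Uniform weights on these columns satisfy the first two constraints, and give
$$\operatorname{tr}\Big(A\sum_jw_j\psi_j\psi_j^T\Big)\ge\operatorname{tr}(AQ).$$
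Hence no hyperplane strictly separates $Q$ from the compact convex set of attainable matrices, so $Q$ belongs to that set. □

**Proof of Theorem 2(b).** Fix $\Psi$ satisfying (6) and Lemma 3. Put $B=(K/m)^{1/2}$ and take $v=0$.

*Step 1: moves.* We generate $\omega$ block by block, and track the partial sum $x=B^{-1}\sum_j\omega_j\psi_j$. A *move* has parameters $\gamma>0$, $a\in[0,\ell]$ and a unit vector $u$, all determined by the past path of $x$.

By (6), the matrix $Q=B(I+auu^T)B$ is within Frobenius distance $3(1+\ell)m^{-1/4}\le1/16$ of $I+auu^T$. On the next block, take the weights of least Euclidean norm given by Lemma 3 for $Q$. Draw the $\omega_j\sim\mathcal N(0,\gamma w_j)$ independently. The increment of $x$ is then exactly
$$\mathcal N\big(0,\gamma(I+auu^T)\big).$$
Any sequence of moves, followed by zeros, defines a law in $\mathscr C$. Let $W$ be the sum of the values of $\gamma$ used so far, and put $\varrho=nW/\|x\|^2$.

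*Step 2: trials.* Let $J=\lfloor(\ln m)/15\rfloor$. A *trial* consists of $J+1$ moves.

Its first move has $a=0$. We use $\gamma=1$ in the first trial and $\gamma=\Lambda\|x\|^2$ in later ones. Since $\mathbb P(\chi^2_n\le n)\ge\frac12$, a large enough $\Lambda$ ensures that the new state satisfies $\|x\|^2\le n\gamma$ with conditional probability at least $\frac13$. In that case $\varrho\ge1$.

The other $J$ moves use
$$a=\ell-1,\qquad u=x/\|x\|,\qquad\gamma=\tau\|x\|^2/n,$$
where $\tau$ will be chosen so that $b=\sqrt{\tau\ell/n}\le\frac12$. Each of them multiplies $\|x\|^2$ by
$$(1+bg)^2+\tau\chi^2_{n-1}/n,$$
with $g\sim\mathcal N(0,1)$ independent of the chi-square variable. With probability at least $e^{-3}$, we have $-2\le g\le-1$ and $\chi^2_{n-1}\le n$. The multiplier is then at most $1+\tau-b$, so
$$\varrho_{\rm new}\ge\frac{\varrho+\tau}{1+\tau-b}. \tag{8}$$

Put $\beta=\sqrt{J\ell/n}$, which is of order $\varepsilon$. Suppose all $J+1$ moves are favorable, and consider two choices of $\tau$. Both have $b\le\frac12$, because $\ell\le n/20$.

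- If $\tau=\ell/(4n)$, then $b=2\tau$. By (8), the final value of $\varrho$ is at least $(1-\tau)^{-J}\ge e^{\beta^2/4}$.
- If $\tau=1/J$, then $b=\beta/J$. By (8), $\varrho_{\rm new}-1\ge(\varrho-1+b)/(1+1/J)$. The final value is thus at least $1+\beta/3$.

Use the better choice and call its bound $\varrho_*$. Then $\ln\varrho_*\ge(\beta+\beta^2)/8$.

Whatever the past, a trial ends with $\varrho\ge\varrho_*$ with probability at least $e^{-3J}/3\ge m^{-1/5}/3$. Stop after the first such trial, or after $\lfloor m^{1/4}\rfloor$ trials. This uses fewer than $M$ blocks. At the end, $y=Bx$ and $R_G(y)^2=\|x\|^2/n$. Consequently,
$$\mathbb P\big(W\ge\varrho_*R_G(y)^2\big)=1-o(1). \tag{9}$$
The transitions of $(x,W)$ and the stopping rule commute with rotations of $x$. Hence the final $x$ has a rotation-invariant law. It is also nonzero almost surely.

*Step 3: small balls miss the parameter.* Condition on the entire path of $x$ and on the randomization of the procedure. This fixes $W$, the weights and $\Theta(y)$.

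The blocks of $\omega$ are then independent Gaussian vectors. A used block has covariance $\gamma D^{1/2}(I-P)D^{1/2}$, where $D=\operatorname{diag}(w)$ and $P$ is an orthogonal projection of rank $n$. The conditional covariance $\Gamma$ of $\omega$ therefore satisfies
$$(1-m^{-3/10})W\le\operatorname{tr}\Gamma\le W,\qquad\|\Gamma\|\le m^{-2/5}W .$$

By Anderson's inequality [15], a ball of given radius has the largest Gaussian probability when it is centered at the mean. The squared distance from the mean has expectation $\operatorname{tr}\Gamma$ and variance at most $2m^{-2/5}W^2$. By Chebyshev's inequality, every ball of squared radius $(1-m^{-1/8})W$ contains $\omega$ with conditional probability $O(m^{-3/20})$.

Since $\varepsilon\ge m^{-1/20}$, a small absolute constant $c$ satisfies $e^{2c(\varepsilon+\varepsilon^2)}\le(1-m^{-1/8})\varrho_*$. Let $\mathscr A$ be the event
$$\operatorname{rad}\Theta(y)<e^{c(\varepsilon+\varepsilon^2)}R_G(y).$$
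By (9), the probability that $\mathscr A$ occurs and $\theta^0$ is covered is $o(1)$. Validity then forces
$$\mathbb P(\mathscr A)\le\delta+o(1). \tag{10}$$
The same bound holds when $\omega$ is multiplied by any positive constant.

*Step 4: transfer to Gaussian data.* Let $f(t)$ be the probability of $\mathscr A$ when $y=e^tBu$, with $u$ uniform on the unit sphere. By rotation invariance, (10) says that
$$\mathbb Ef(t+\ln\|x\|)\le\delta+o(1)\qquad\text{for all }t .$$
For any real random variable $T$, dominated convergence gives
$$\frac1{2R}\int_{-R}^R\big(\mathbb Ef(t+T)-f(t)\big)\,dt\to0\qquad(R\to\infty).$$
Applying this to both $\ln\|x\|$ and $T$ shows that $\inf_t\mathbb Ef(t+T)\le\delta+o(1)$.

Under (5), $B^{-1}y\sim\mathcal N(0,\lambda^2mI)$. The probability of $\mathscr A$ is therefore $\mathbb Ef(\ln\lambda+T)$, with $T=\frac12\ln(m\chi^2_n)$. It is at most $\delta+o(1)$ for some $\lambda$. For a scale-equivariant procedure, $f$ is constant and every $\lambda$ will do. □

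### 5.2. Arbitrary designs and kernels

In the noiseless Gaussian model, the moment estimate of $\|\theta^0\|_\Sigma$ is $\sqrt m\,\|y\|/\|\Psi\|_F$. In the setting of Theorem 2(a), Algorithm 1 bounds the norm by $1+O(\varepsilon)$ times this estimate. No choice of design or kernel achieves even a constant factor with $o(\ln^2m)$ measurements.

**Theorem 3** *Let $m\ge m_0(\alpha)$, $n\ge1$ and $\Psi\ne0$. Suppose a valid procedure always returns a subset of*
$$\{\theta:\|\theta\|_\Sigma\le\kappa\sqrt m\,\|y\|/\|\Psi\|_F\}.$$
*Then $\kappa\ge\frac13\big(e^{c\ln^2m/n}-1\big)$, for an absolute constant $c>0$.*

**Proof.** We take $v=0$, and may normalize $\|\Psi\|_F^2=m$. At least half of the columns have squared norm at most $2$. Arrange these, in order, into $T=\lfloor\sqrt m/2\rfloor$ groups of size $M=\lfloor\sqrt m\rfloor$. Put $k=\lfloor(\ln m)/6\rfloor$ and $p=\lfloor M/k\rfloor$.

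In each group we use a packing argument familiar from compressed sensing. Take $k$ disjoint parts of size $p$, and consider the supports having one index in each part. At most $2^kp^{k/2}$ of them differ from a given one in fewer than $k/2$ parts. Greedy selection thus yields $L\ge(p/4)^{k/2}\ge e^{c\ln^2m}$ supports whose pairwise symmetric differences have size at least $k$.

By averaging over signs, each selected support carries a sign vector $u$ with $\|\Psi u\|^2\le2k$. By comparison of volumes in $\mathbb R^n$, two of these images are within distance $2\sqrt{2k}/(L^{1/n}-1)$. The difference $\zeta$ of the corresponding vectors has at most $2k$ nonzero entries, and $\|\zeta\|\ge\sqrt k$. Hence
$$\|\zeta\|>\tfrac13(L^{1/n}-1)\|\Psi\zeta\| .$$

This inequality is preserved by scaling and by small perturbations. By Lemma 1, some conditionally symmetric $\omega$ satisfies it with probability at least $1-(1-4^{-k})^T$, which tends to one. For large $m$, validity therefore requires $\kappa>\frac13(L^{1/n}-1)$. □

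## 6. WHEN BOUNDED REGIONS EXIST

We now allow regions of any finite size.

**Theorem 4**

*(a) Let $m>2n$, and let every $n$ consecutive columns of $\Psi$ be linearly independent. For every valid procedure and every law in $\mathscr C$, including (5),*
$$\mathbb P(\Theta(y)\text{ is bounded})\le\frac{\delta}{1-\exp\big(-(m-2n)2^{-n-2}\big)} .$$

*(b) If $N2^{2\sqrt n-n}\le\delta$, then for almost every $\Psi$ there is a finite $\kappa$ such that $\{\theta:\|\theta\|_\Sigma\le\kappa\|y\|\}$ is valid.*

For fixed $\alpha$, the threshold thus lies between $\log_2m-O(1)$ and $\log_2m+O(\sqrt{\log m})$. When $m2^{-n}\to\infty$, the bound in (a) tends to $\delta$. This is the value obtained by ignoring the data and returning $\mathbb R^m$ with probability $\alpha$, and the empty set otherwise.

**Proof of (a).** Let $\zeta_1$ be a fair sign. For $t\ge2$, expand $\sum_{j<t}\zeta_j\psi_j$ in the vectors $\psi_t,\dots,\psi_{\min(t+n-1,m)}$. Let $c_t$ be the coefficient of $\psi_t$, with $c_t=0$ if no expansion exists. Toss a fair coin, and set $\zeta_t=-c_t$ on heads and $\zeta_t=c_t$ on tails. The sequence $\zeta$ is conditionally symmetric.

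A run of $n$ heads removes the $n$ coefficients one after another. The partial sum is then zero, and it stays zero. A string of $2n$ tosses contains such a run with probability $(n+2)2^{-n-1}$. There are $\lfloor(m-1)/(2n)\rfloor\ge(m-2n)/(2n)$ disjoint strings, so
$$\mathbb P(\Psi\zeta=0)\ge1-\exp\big(-(m-2n)2^{-n-2}\big).$$

Let $(\omega,v)$ have the given law and be independent of $\zeta$. The law of $(\omega+R\zeta,v)$ is also in $\mathscr C$: given both pasts, each entry is a sum of independent symmetric variables. On the event $\Psi\zeta=0$, the data do not depend on $R$, while the parameter leaves every bounded set as $R\to\infty$. Validity and Fatou's lemma give
$$\mathbb P(\Psi\zeta=0)\,\mathbb P(\Theta(y)\text{ is bounded})\le\delta .$$

**Proof of (b).** The hypothesis implies $n\ge5$. Put $j=n-\lceil\sqrt n\rceil\ge1$. We first show that, for almost every $\Psi$,

- (i) any $n$ columns of $H$ are linearly independent;
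- (ii) any set of vectors with at most $j$ nonzero entries each, and with a common image under $H$, has affine dimension at most $\sqrt n-1$.

Let $H$ first range over all $n\times N$ matrices, so that (i) is clearly generic. For prescribed supports of size $j$, the affinely independent $(D+1)$-tuples form an open subset of $\mathbb R^{(D+1)j}$. For each tuple, equality of the images imposes $Dn$ independent linear constraints on $H$. If $Dn>(D+1)j$, the matrices admitting such a tuple are the projection of a manifold of dimension less than $nN$, and so form a null set. Outside these null sets, $D\le j/(n-j)\le\sqrt n-1$.

Both properties are unchanged when $H$ is multiplied on the left by an invertible matrix. By Fubini's theorem, they hold for $(\Psi\ \ I_n)$ for almost every $\Psi$.

Suppose now that no $\kappa$ works. Then, for every integer $\nu$, some tree $\xi^\nu(s)$ satisfies $\|\xi^\nu\|>\nu\|H\xi^\nu\|$ on a set of more than $\delta2^N$ sign sequences. Along a subsequence, this set is a fixed $\mathscr B$, and
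$$\xi^\nu(s)/\|\xi^\nu(s)\|\to\hat\xi(s)\in\ker H\qquad(s\in\mathscr B).$$
By (i), $\hat\xi(s)$ has more than $n$ nonzero entries. Let $t(s)$ be the position of its $j$-th nonzero entry, counted from the end.

Consider a class of sequences in $\mathscr B$ with the same $t(s)=t$ and the same $s_1,\dots,s_{t-1}$. The magnitude $a^\nu_t$ is common to the class, and
$$u(s):=\hat\xi(s)/|\hat\xi_t(s)|=\lim_\nu\xi^\nu(s)/a_t^\nu .$$
Within the class, therefore, $u_i(s)$ depends only on $s_1,\dots,s_i$. If it is nonzero, its sign is $s_i$.

The vectors $u(s)$ lie in $\ker H$ and share their first $t-1$ entries. Their remaining parts have exactly $j$ nonzero entries and a common image under $H$. By (ii), they span an affine space of dimension $D\le\sqrt n-1$. On this space, all but $D$ coordinates are affine functions of the preceding ones.

Suppose $i\ge t$ is such a coordinate and $u_i(s)\ne0$. Every member of the class that agrees with $s$ before $i$ has the same $u_i$, and hence the same sign at $i$. In the binary tree formed by the class, each path thus has at least $j-D\ge n-2\sqrt n$ positions $i\ge t$ without branching. The class has at most $2^{N-t+1}2^{2\sqrt n-n}$ members.

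Summing over the $2^{t-1}$ prefixes and over $t$ gives $|\mathscr B|\le N2^{2\sqrt n-n}2^N\le\delta2^N$, a contradiction. □

For comparison, on $\mathscr I$ the conclusion of (b) holds as soon as $2^{-n}\le\delta$. After conditioning, the magnitudes do not depend on the signs, so the limits $\hat\xi(s)$ share one vector of magnitudes, with more than $n$ nonzero entries. Fixing all the signs except $n$ on its support leaves at most one solution of $H\hat\xi=0$, by (i). This is Odlyzko's argument [11]. Five measurements therefore suffice for a bounded 95% region under independence, whatever the value of $m$.

## 7. CONCLUSIONS

Symmetric priors remain informative without independence, although the Bayesian SPS algorithm itself can then lose its coverage. For generic designs, boundedness requires about $\log_2m$ measurements. For Gaussian features with $\ln m\le n\le m^{1/10}$, the kernel-norm radius of Gaussian regression is asymptotically attainable exactly when $n\gg\ln^2m$, and an explicit ellipsoid has the optimal order of excess.

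The constants have not been optimized, and those of Algorithm 1 are too large for small data sets. We have also not proved an upper bound matching the factor $\exp(c\ln^2m/n)$ between the two thresholds. Whether its exponent has the right order remains open.
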